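\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\z}{\bar z}
\newcommand{\cP}{{\cal P}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cU}{{\cal U}}
\newcommand{\sect}[1]{\vskip .3cm{\bf #1.\,\,\,}}
\newcommand{\claim}[2]{\vskip .15cm\noindent{\bf #1.} {\it #2}\vskip .15cm}

\begin{document}

\title{Macroscopic Universality to All Orders in Irreducible Gaussian Models:\\
Can the $1/N$ Expansion See Inside the Spectrum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the expansion $\sum_g N^{-2g}C_g$ of the correlator of a resolvent and its conjugate, outside the spectrum of a non-hermitean Gaussian block matrix or a polynomial in Gaussian matrices. We assume that the model is irreducible, as the chiral model of QCD at nonzero chemical potential is. Near all but finitely many boundary points of the two-dimensional part of the spectrum, we prove that $C_g\simeq C_0\,(4g+1)!!/[(2g+1)(2I)^{2g}]$, uniformly in the genus. Here $I$ is the free energy difference between the holomorphic phase and the phase with a mixed quark condensate. The expansion thus diverges factorially, and its large orders determine $I$. The Laplacian of $I$, continued across the boundary, gives the quenched spectral density. If the linearized model is equivalent to its adjoint at only finitely many points, this recovers the density on every island of eigenvalues. Genus zero and one already fix the density at the edge.
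\end{abstract}

\maketitle

\sect{1}
A chemical potential moves the eigenvalues of the QCD Dirac operator into the complex plane, and quenched simulations become unphysical once the quark mass lies among them \cite{LATTICE}. In a chiral random matrix model, Stephanov \cite{STEPHANOV} traced this to a condensate that pairs quarks with conjugate quarks, and used it to compute the eigenvalue density. Janik, Nowak, Papp and Zahed \cite{JNPZ} then located the same islands of eigenvalues without any condensate. They evaluated the correlator of a resolvent and its conjugate to leading order in $1/N$. It is a function of the resolvent, as in hermitean macroscopic universality \cite{MACRO}, and it blows up on the boundary of the islands. They left the density inside to other methods.

At leading order this cannot be helped, since models with the same planar resolvent and correlator can have different densities (section 6). Later work gave the planar correlator of general block models \cite{PLANAR}, and described the inside through the doubled Dyson equation \cite{DYSON}. For polynomials in Gaussian matrices, the eigenvalue distribution and the spectrum are now known to converge \cite{CKMYZ}. Less is known about higher orders. A full $1/N$ expansion exists for smooth functions of hermitean polynomials \cite{PARRAUD}. One expects large orders to be governed by other saddle points \cite{BW}. This has been worked out for hermitean one-matrix models \cite{MSW}, and for intersection numbers by means of determinantal formulas \cite{EGGGL}. For a single complex Gaussian matrix the correlator is known exactly \cite{BMN}. These last results rest on a solvability that general block models lack, and we know of no earlier large genus asymptotics for such models.

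In this letter we find these asymptotics near the generic boundary points of the islands of any irreducible Gaussian model, and show that they contain the density inside. In section 2 we define the models and state the results. Section 3 collects the planar facts that we need. They are close to results in \cite{DYSON,CKMYZ,FK}, and we claim no novelty for them. In section 4 we bring the action at the boundary to a normal form. In section 5 we combine this form with the cancellation between quarks and ghosts to control all orders at once. In section 6 we pass to whole islands and apply the results to the model of \cite{JNPZ}. Section 7 contains our conclusions.

\sect{2}
Let $H_1,\dots,H_d$ be independent hermitean $N\times N$ matrices with weight $\exp(-\frac N2\Tr H_j^2)$. A complex Gaussian matrix is $(H_1+iH_2)/\sqrt2$. A {\it pencil} is an expression $P=A_0+\sum_jA_jx_j$ with complex $n\times n$ coefficients. Sums over $j$ run from $1$ to $d$. We write $P(H)=A_0\otimes1+\sum A_j\otimes H_j$, and $P^\dagger$ for the pencil with coefficients $A_0^\dagger,A_j^\dagger$. Two pencils are {\it equivalent} if they differ by constant invertible factors on the left and right. A nonzero pencil is {\it irreducible} if it is not equivalent to a block triangular one. In that case
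\begin{equation}
\dim(A_0E+\dots+A_dE)\ge\dim E
\label{expand}
\end{equation}
for every subspace $E$, with strict inequality unless $E$ is $0$ or $\mathbb C^n$.

Our random matrix $M$ is either a block matrix $M_0\otimes1+\sum M_j\otimes H_j$, or a nonconstant polynomial $q(H_1,\dots,H_d)$. In both cases there is a pencil $P_z$, affine in $z$, with
\[
\det(z-M)=\det P_z(H).
\]
For a block matrix, $P_z=z-M_0-\sum M_jx_j$. For a polynomial we shift $z$ so that $q(0)=0$. We then take a realization $q=e\,(1-\sum J_jx_j)^{-1}\sum v_jx_j$ of minimal size, with $e=(1,0,\dots,0)$ and jointly nilpotent $J_j$, and set
\[
P_z=(1-\textstyle\sum J_jx_j)\,{\rm diag}(z,1,\dots,1)-\sum v_je\,x_j .
\]
The model is called irreducible if $P_z$ is irreducible for one $z$. This then holds for all but finitely many $z$, because reducibility is a closed algebraic condition. For a polynomial and $z\neq0$, the pencil $P_z$ is irreducible whenever $z-q$ does not factor \cite{HKV}. By \cite{VOLCIC}, a polynomial model is therefore irreducible unless $q=f(q_1)$ for a one-variable polynomial $f$ of degree at least two.

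At large $N$ the $H_j$ become free semicircular operators $s_j=\ell_j+\ell_j^\dagger$ on the full Fock space, where $\ell_i^\dagger\ell_j=\delta_{ij}$. Let $\tau$ be the vacuum expectation, applied entrywise. We define
\begin{equation}
F(P)=\Tr\tau\big(\log P(s)^\dagger P(s)\big),\qquad
\nu=\frac1\pi\,\partial_z\partial_{\z}F(P_z),\qquad
\Lambda=\{z:\ P_z(s)\ \hbox{is not invertible}\}.
\end{equation}
The Brown measure $\nu$ \cite{BROWN} is supported in the spectrum $\Lambda$. It is the quenched density per $N$, when the limit $N\to\infty$ is taken before the regulator in $\log\det(|z-M|^2+\epsilon^2)$ is removed. For polynomials it is also the limit of the eigenvalue distribution \cite{CKMYZ}.

An {\it island} is a connected component of the interior of $\Lambda$. The {\it exceptional set} $X$ consists of the $z$ at which $P_z$ is reducible or equivalent to $P_z^\dagger$. A point of $\Lambda\setminus X$ is {\it regular} if it lies on the boundary of an open disc disjoint from $\Lambda$.

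The two-point function of \cite{JNPZ} is, up to normalization,
\begin{equation}
C(z,w)=\big\langle\Tr(z-M)^{-1}\,\Tr(w-M^\dagger)^{-1}\big\rangle_c=\sum_{g\ge0}N^{-2g}\,C_g(z,w).
\label{two}
\end{equation}
As there, it is defined by its diagrams. For large $z$ and $w$, $C_g$ is the generating function of the genus $g$ parts of the moments $\langle\Tr M^k\,\Tr M^{\dagger l}\rangle_c$. In section 5 we continue each $C_g$ analytically in the coefficients of the pencils. This defines it for all $z,\bar w\notin\Lambda$, including the holes of $\Lambda$. In the theorems, $C_g$ means $C_g(z,\z)$. We put
\[
c_g=\frac{(4g+1)!!}{2g+1}=1,\ 5,\ 189,\ \dots
\]

\claim{Theorem 1}{Let $z_0$ be a regular point. There are a neighborhood $\cU$ of $z_0$, a real analytic function $I\ge0$ on $\cU$, and a constant $K$ with the following properties.

(a) The boundary of $\Lambda$ in $\cU$ is the analytic arc $I=0$. In $\cU$ the measure $\nu$ has a density, and on $\Lambda\cap\cU$ it is
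\begin{equation}
\nu=\frac1\pi\,\partial_z\partial_{\z}I>0 .
\label{density}
\end{equation}

(b) For all $z\in\cU\setminus\Lambda$ and all $g\ge0$ we have $C_0>0$ and
\begin{equation}
C_g=\frac{c_g\,C_0}{(2I)^{2g}}\,\big(1+\varepsilon_g(z)\big),\qquad
|\varepsilon_g(z)|\le K\,{\rm dist}(z,\Lambda)\le\frac12 .
\label{main}
\end{equation}
The sequence $\varepsilon_g(z)$ converges as $g\to\infty$, and $2IC_0\to\pi\nu(z_0)$ as $z\to z_0$.

(c) At almost every point of the component of $\mathbb C\setminus\Lambda$ that adjoins $z_0$,
\[
0<\limsup_{g\to\infty}\,|C_g/(2g)!|^{1/2g}<\infty .
\]}

Since (\ref{main}) is uniform in $g$, it has two limits:
\begin{equation}
I(z)=\lim_{g\to\infty}2g\sqrt{\frac{C_g}{C_{g+1}}},\qquad\qquad
\lim_{z\to z_0}\frac{C_g}{C_0^{2g+1}}=\frac{c_g}{(\pi\nu(z_0))^{2g}} .
\label{limits}
\end{equation}
The first, together with (\ref{density}), computes the density inside from the diagrams outside. The second extends macroscopic universality to every genus: the leading singularity of $C_g$ depends on the model only through $C_0$ and the density at the edge. In particular $\pi\nu(z_0)=\lim(5C_0^3/C_1)^{1/2}$.

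\claim{Theorem 2}{Let the model be irreducible. Then all but finitely many boundary points of each island are regular, and $\nu$ is real analytic on the islands off $X$.

Suppose also that $X$ is finite. Then the density on each island is the analytic continuation of (\ref{density}) from any of its regular boundary points, and $\nu$ has no other mass except possibly finitely many atoms. If two such models have connected $\mathbb C\setminus\Lambda$ and the same moments $\langle\Tr M^k\,\Tr M^{\dagger l}\rangle_c$ for all $k,l,N$, then they have the same islands and the same density.}

\sect{3}
Pastur's equation for a pencil $P$ is
\begin{equation}
G^{-1}+\sum A_jGA_j=A_0 .
\label{pastur}
\end{equation}
Its solutions are the critical points of
\begin{equation}
S(G)=\log\det G-\Tr(A_0G-1)+\frac12\sum\Tr(A_jG)^2 .
\label{action}
\end{equation}
Given a solution, we set $T_j=GA_j$. Then $GP=1+\sum T_j^2+\sum T_jx_j$, and
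\begin{equation}
S\big((1+\Xi)G\big)-S(G)=\log\det(1+\Xi)-\Tr\Xi+\frac12\sum\Tr(T_j\Xi)^2 .
\label{shift}
\end{equation}
The two ladder kernels are
\[
\theta(Y)=\sum T_jYT_j,\qquad L(Y)=\sum T_jYT_j^\dagger .
\]
By (\ref{shift}), the Hessian of $S$ is $\theta-1$. With $\|\cdot\|$ the Hilbert--Schmidt norm, the spectral radius of $L$ is
\begin{equation}
r=\lim_{k\to\infty}\Big(\sum_{j_1,\dots,j_k}\|T_{j_1}\cdots T_{j_k}\|^2\Big)^{1/k}.
\label{radius}
\end{equation}
That of $\theta$ is at most $r$, by the Cauchy--Schwarz inequality. We call the solution {\it stable} if $r<1$ and {\it marginal} if $r=1$.

\claim{Lemma 1}{$P(s)$ is invertible if and only if there is a stable solution, and this solution is $G=\tau(P(s)^{-1})$. Every solution with $r\le1$ satisfies $F(P)=-2\,{\rm Re}\,S(G)$.}

{\it Proof.} For any solution, $GP(s)=(1+\sum T_j\otimes\ell_j^\dagger)(1+\sum T_j\otimes\ell_j)$, and both sums have spectral radius $\sqrt r$. If $r<1$, two geometric series invert $P(s)$ and give $\tau(P(s)^{-1})=G$.

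Conversely, let $P(s)$ be invertible and define $G$ by this formula. The operator $\rho_j$ that removes a last letter $j$ from a word obeys $[\rho_j,s_i]=\delta_{ij}|0\rangle\langle0|$. Hence $\rho_jP(s)^{-1}|0\rangle=-P(s)^{-1}|0\rangle A_jG$, and the components of $P(s)^{-1}|0\rangle$ are $(-1)^kT_{j_1}\cdots T_{j_k}G$. The identity $\tau(P(s)P(s)^{-1})=1$ now gives (\ref{pastur}), and square summability gives $r<1$.

If $r\le1$, the pencil $Q_t=1+t^2\sum T_j^2+t\sum T_jx_j$ has the stable solution $1$ for $|t|<1$. From $t\partial_tQ_t=Q_t-1+t^2\sum T_j^2$ we get $\Tr\tau(Q_t^{-1}\partial_tQ_t)=t\sum\Tr T_j^2$. Thus $F(Q_t)={\rm Re}\,(t^2\sum\Tr T_j^2)$. The function $F(Q_t)$ is subharmonic in $t$ \cite{BROWN}, and the value of a subharmonic function at the end of a segment is its upper limit along the segment \cite{RANSFORD}. So the formula holds for $Q_1=GP$, which is the claim. $\Box$

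We call a pencil stable if it has a stable solution. By Lemma 1, such pencils form an open set on which $G$ is holomorphic. The family $Q_t$ shows that this set is connected.

The inside is described by the doubled pencil $\cP=P\oplus P^\dagger$. We denote its coefficients by $B_0,B_j$ and its action by $\cS$. The action is invariant under conjugation by ${\rm diag}(e^{i\phi},1)$. It goes to its complex conjugate under the reflection $\cG\mapsto\sigma_1\cG^\dagger\sigma_1$, where $\sigma_1$ exchanges the two blocks. A solution is {\it condensed} if it has the form
\begin{equation}
\cG=\begin{pmatrix}G&U\\-V&G^\dagger\end{pmatrix},\qquad U,V>0 .
\label{condensed}
\end{equation}
Let $\omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The matrices $\omega B_0,\omega B_j$ are antihermitean, and $\omega\cG$ has hermitean part ${\cal V}={\rm diag}(V,U)$. Multiplying $B_0\cG=1+\sum(B_j\cG)^2$ by $\cG^\dagger\omega$ and taking hermitean parts gives
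\begin{equation}
\sum(B_j\cG)^\dagger\,{\cal V}\,(B_j\cG)={\cal V}.
\label{ward}
\end{equation}
A condensed solution is therefore marginal, and Lemma 1 gives
\begin{equation}
F(P)=-{\rm Re}\,\cS(\cG).
\label{inside}
\end{equation}

\claim{Lemma 2}{Let $P$ be irreducible. Then $\cP$ has a condensed solution, or $P$ has a solution with $r\le1$. The stable solutions of pencils near $P$ are uniformly bounded.}

{\it Proof.} All bounds below are uniform in $0<\epsilon<1$ and in pencils near $P$. The operator $\cP(s)+\epsilon\omega$ is invertible. Its stable solution has the form (\ref{condensed}), with $U=\epsilon\,\tau((P^\dagger P+\epsilon^2)^{-1})$ and $V=\epsilon\,\tau((PP^\dagger+\epsilon^2)^{-1})$. In particular $\Tr U=\Tr V$. Put
\[
Y=A_0-\sum A_jGA_j,\qquad \hat U=\epsilon+\sum A_jUA_j^\dagger,\qquad \hat V=\epsilon+\sum A_j^\dagger VA_j .
\]
Pastur's equation gives
\[
G=UY^\dagger\hat U^{-1},\quad U^{-1}=\hat V+Y^\dagger\hat U^{-1}Y,\quad
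V^{-1}=\hat U+Y\hat V^{-1}Y^\dagger,\quad|\det\cG|=\frac{\det U}{\det\hat U}.
\]
So $\hat U^{-1/2}A_jU^{1/2}$, $\hat U^{-1/2}YU^{1/2}$ and $U^{-1/2}G\hat U^{1/2}$ are contractions, and $V\le\hat U^{-1}$. It follows that $\hat U^{-1/2}A_0U^{1/2}$ and $\sum\Tr(B_j\cG)^2$ are bounded. Since $F(\cP+\epsilon\omega)$ is bounded above, Lemma 1 bounds $|\det\cG|$ below. Thus
\[
A_0UA_0^\dagger+\sum A_jUA_j^\dagger\le K\hat U,\qquad\det\hat U\le K\det U .
\]

We now compare eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, as in operator scaling \cite{GURVITS}. The matrix $U$ dominates $\lambda_i(U)$ times a projector of rank $i$. By (\ref{expand}) and compactness of the set of projectors, there is $\kappa>0$ with $\lambda_1(\hat U)\ge\kappa\lambda_1(U)$ and $\lambda_{i+1}(\hat U)\ge\kappa\lambda_i(U)$ for $i<n$. The product of these inequalities bounds $\lambda_1(U)/\lambda_n(U)$. With the bound on $\det\hat U$, all eigenvalues of $U$ and $\hat U$ are then comparable to $\Tr U$. The same argument for $P^\dagger$ applies to $V$. Hence $G$ is bounded, and $V\le\hat U^{-1}$ bounds $\Tr U$.

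Any limit as $\epsilon\to0$ solves Pastur's equation, with either $U,V>0$ or $U=V=0$. In the second case $r\le1$, since $L(U)\le G\hat UG^\dagger\le U$ for every $\epsilon$. For a stable pencil, $G$ tends to the stable solution, which proves the last claim. $\Box$

Equivalence to the adjoint enters through intertwiners, as it does in \cite{CKMYZ}. We need two facts. The first is Schur's lemma: if $PD=D'Q$, with $P,Q$ irreducible of size $n$ and $D,D'$ constant, then $D$ and $D'$ are both zero or both invertible. Indeed, (\ref{expand}) applied to the range of $D$ gives ${\rm rank}\,D\le{\rm rank}\,D'$, and applied to its kernel gives the reverse. These inequalities are strict unless ${\rm rank}\,D$ is $0$ or $n$. If $P=Q$, subtracting an eigenvalue of $D$ shows that $D=D'$ is scalar. The second fact is obtained by expanding the squares: if $\sum T_j^\dagger T_j=1$ and $D'=\theta(D)$, then
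\begin{equation}
\|D\|^2-\|D'\|^2=\sum\|T_jD-D'T_j^\dagger\|^2 .
\label{squares}
\end{equation}

From now on $\tilde f(w)=f(\bar w)^\dagger$, $p=(z,w)$, $p_0=(z_0,\z_0)$ and $\cP_p=P_z\oplus\tilde P_w$.

\claim{Lemma 3}{If $z_0\notin X$ and $\cP_{p_0}$ has a condensed solution, then $F(P_z)$ is real analytic near $z_0$.}

{\it Proof.} Let $\cT_j=\cG B_j$. By (\ref{ward}), a similarity makes $\sum\cT_j^\dagger\cT_j=1$. By (\ref{squares}), a zero mode $D$ of the Hessian then obeys $\cT_jD=D\cT_j^\dagger$. The reflection fixes $\cG$ and $B_j$, so the tuple $(\cT_j^\dagger)$ is similar to $(\cT_j)$. The number of zero modes is thus at most the dimension of the commutant of the $\cT_j$.

If $D$ lies in this commutant, it commutes with $\cG\cP_{p_0}$, so $\cP_{p_0}D=(\cG^{-1}D\cG)\cP_{p_0}$. Schur's lemma forces $D=\cG^{-1}D\cG$ to be block diagonal with scalar blocks. The two scalars agree because $U\ne0$. The only zero mode is therefore the phase rotation.

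Fixing $\Tr\cG_{12}$ removes this mode, and the critical point continues holomorphically in $p$. By phase invariance it remains critical without the constraint. For $w=\z$ it is fixed by the reflection, by uniqueness, and so it remains condensed. Now use (\ref{inside}). $\Box$

\sect{4}
Suppose that $z_0\notin X$ and that $P_{z_0}$ has a marginal solution. The $T_j$ have no common invariant subspace, since $GP_{z_0}$ is irreducible. By the Perron--Frobenius theorem \cite{EHK}, $1$ is then a simple eigenvalue of $L$, with positive definite right and left eigenvectors. Multiplying $P_z$ on the right by a constant matrix changes neither $C$ nor $\nu$. We may thus assume that at $z_0$
\[
\sum T_j^\dagger T_j=1,\qquad L(U)=U>0,\qquad\Tr U=1 .
\]

Let $D\neq0$ and $D'=\theta(D)$, and suppose that $D-D'$ is a multiple of $U$. We claim that $\|D\|>\|D'\|$. Otherwise (\ref{squares}) gives $T_jD=D'T_j^\dagger$, and then
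\[
\Big(1+\sum T_j^2\Big)D-D'\Big(1+\sum T_j^2\Big)^\dagger=(1-L)(D-D')=0 .
\]
By Schur's lemma $P_{z_0}$ would be equivalent to its adjoint. This proves the claim. It follows that $1-\theta$ is invertible, and that for $D=(1-\theta)^{-1}U$
\begin{equation}
b\equiv\|D\|^2-\|D'\|^2=2\,{\rm Re}\,\Tr UD-\Tr U^2>0 .
\label{quartic}
\end{equation}

Since $1-\theta$ is invertible, the solution continues to a holomorphic $G(z)$ near $z_0$. The kernel $L_p(Y)=\sum T_j(z)Y\tilde T_j(w)$ has a simple holomorphic eigenvalue $r(p)$ near $1$. Let $U_p$ and $V_p$ be its right and left eigenvectors, with $\Tr U_p=\Tr U_pV_p=1$. For $w=\z$ they are positive, and $r(p)$ is the spectral radius.

We write $\cG={\rm diag}(1,\tilde G)\,(1+\Xi)\,{\rm diag}(G,1)$. The action of $\cP_p$ is its value $\cS_0(p)$ at $\Xi=0$, plus the right side of (\ref{shift}) with $T_j$ replaced by ${\rm diag}(T_j,\tilde T_j)$. We separate the soft modes by
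\[
\Xi=\begin{pmatrix}0&\xi U_p\\-\xi'V_p&0\end{pmatrix}+Y,\qquad\Tr V_pY_{12}=\Tr U_pY_{21}=0 .
\]
The quadratic part of the action is $(1-r)\xi\xi'$ plus a nondegenerate form in $Y$. So there is a unique nearby critical point in $Y$, of second order in $(\xi,\xi')$. By phase invariance the action at this point is $\cS_0(p)+W(u,p)$, where $u=\xi\xi'$ and $W=(1-r)u+O(u^2)$.

At $p_0$, the terms that contribute to order $u^2$ are
\[
-\frac12\Tr Y_{11}(1-\theta)Y_{11}-u\,\Tr UY_{11},
\]
the conjugate expression in $Y_{22}$, and $-\frac12u^2\Tr U^2$. They give $Y_{11}=-uD$, $Y_{22}=-uD^\dagger$ and $W(u,p_0)=\frac12bu^2+O(u^3)$.

By (\ref{quartic}), $W$ has a unique nearby critical point $u_*(p)$. It equals $r-1$ times a holomorphic function with value $1/b$ at $p_0$. Define $I(p)=-W(u_*,p)$, and write $W=\frac12\zeta^2-I$, where $\zeta(u,p)$ is a holomorphic coordinate that vanishes at $u_*$. With $a=\zeta(0,p)$ and $v=\zeta-a$ we reach the normal form
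\begin{equation}
W=av+\frac12v^2,\qquad I=\frac12a^2,\qquad a=\frac{1-r}{\sqrt b}\,\big(1+O(|p-p_0|)\big).
\label{normal}
\end{equation}
This is the usual form for a saddle point near an end point \cite{BLEISTEIN}. Since $v/u$ is holomorphic and nonzero, we can absorb it in $\xi$ and so arrange that $v=\xi\xi'$.

For $w=\z$ the reflection shows that $u_*$ and $a$ are real. If $r>1$, take $\xi=\xi'=\sqrt{u_*}$ in the original coordinates. This critical point is fixed by the reflection. It is condensed, because $Y$ is of second order. We apply (\ref{inside}) to it, and Lemma 1 to $G(z)$ when $r\le1$. The result is
\begin{equation}
F(P_z)=-2\,{\rm Re}\,S(G(z))+\begin{cases}0,&r\le1,\\ I(z,\z),&r\ge1 .\end{cases}
\label{local}
\end{equation}
The first term is harmonic. Thus $I$ is the difference between the free energies of the two phases.

{\it Proof of Theorem 1(a).} Approach the regular point $z_0$ inside its disc. By Lemma 2, the stable solutions have a limit point. It is marginal, because $z_0\in\Lambda$. The branch $G(z)$ through it agrees with the stable solution on an open set, by local uniqueness, and hence on the whole part of the disc near $z_0$.

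The limit (\ref{radius}) is decreasing along powers of two, so $\log r(z,\z)$ is subharmonic. It is negative in this part of the disc and zero at $z_0$. Hopf's boundary lemma gives $\partial_zr\ne0$ at $p_0$. Hence $a=0$ is an analytic arc, and $\partial_z\partial_{\z}I=|\partial_za|^2>0$ on it. The side $r<1$ is outside $\Lambda$ by Lemma 1. The side $r>1$ is inside, because (\ref{local}) is not harmonic there. The function (\ref{local}) is continuously differentiable, so the arc carries no mass. This proves (a), with
\begin{equation}
\pi\nu(z_0)=|\partial_za|^2=|\partial_zr|^2/b .\qquad\Box
\label{edge}
\end{equation}

\sect{5}
We now turn to the higher orders. Let $\cP$ and $\cP'$ be any two pencils, with coefficients $B_0,B_j$ and $B_0',B_j'$, where $B_0$ and $B_0'$ are invertible. Consider the power series in $t$
\[
Z=\Big\langle\frac{\det\cP(tH)}{\det\cP'(tH)}\Big\rangle .
\]
Its logarithm is a sum of connected ribbon graphs. A graph of genus $g$ with $k$ quark loops has weight $N^{2-2g-k}$.

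We use the supersymmetric representation \cite{SUSY}, which at each order in $t$ is just Wick's theorem. Write the numerator with anticommuting quarks and the denominator with commuting ghosts. The average over $H$ produces a quartic term. The same term is produced by a Gaussian supermatrix whose size does not depend on $N$. Its diagonal blocks $\Sigma,\Sigma'$ have the covariances
\[
\langle(\Tr\Sigma Y)^2\rangle=-\frac1N\sum\Tr(B_jY)^2,\qquad
\langle(\Tr\Sigma'Y)^2\rangle=\frac1N\sum\Tr(B_j'Y)^2 .
\]
Its anticommuting blocks $\chi,\chi'$ have covariance $1/N$ times an expression bilinear in the $B_j$ and $B_j'$. Integrating out quarks and ghosts gives
\[
Z=\Big\langle\frac{\det(B_0-t\Sigma)^N}{\det(B_0'-t\Sigma')^N}\,{\cal A}\Big\rangle_{\Sigma,\Sigma'},\qquad
{\cal A}=\Big\langle\det\big(1-t^2(B_0'-t\Sigma')^{-1}\chi(B_0-t\Sigma)^{-1}\chi'\big)^{-N}\Big\rangle_{\chi,\chi'} .
\]
In ${\cal A}$, a term with $k$ pairs $\chi\chi'$ has at most $k$ powers of $N$, and its average supplies $N^{-k}$. So ${\cal A}$ is a polynomial in $h=1/N$, holomorphic wherever the two inverses exist. We will not need its explicit form.

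The average over $\Sigma$ can be written with a nondegenerate Gaussian weight by adding a second matrix $\cG$. Then $Z$ is the formal integral of ${\cal A}\,e^{-N(\cS_t-\cS_t')}$, where
\[
\cS_t(\Sigma,\cG)=-\log\det(B_0-t\Sigma)-\Tr\Sigma\cG+\frac12\sum\Tr(B_j\cG)^2
\]
and $\cS_t'$ is the same expression in primed variables. A rescaling absorbs $t$ in the $B_j$. The variable $\Sigma$ is nondegenerate, and eliminating it by $\Sigma=B_0-\cG^{-1}$ gives back (\ref{action}).

At a nondegenerate critical point, the saddle point method gives an exponential times a formal series in $h$. The series is independent of coordinates, may be computed in stages, and has coefficients holomorphic in parameters \cite{SJOSTRAND}. Let $\hat Z(\cP;\cP')$ be this series at the stable solutions of two stable pencils. There $\theta$ has spectral radius less than one. The Hessian is thus invertible, and its determinant has a preferred square root. So the coefficients of $\hat Z$ are holomorphic on all pairs of stable pencils.

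At weak coupling, $Z$ equals $\hat Z$ times the exponential of the critical value, order by order in $t$. To see this, choose linear coordinates in which the Gaussian weight is $e^{-N|y|^2/2}$, and integrate over a small real ball. The saddle point expansion of this integral is uniform for small complex $t$, so it may be differentiated at $t=0$. The derivatives of the integral are the Gaussian moments that define $Z$, up to exponentially small errors.

This identification has three consequences. First, common summands cancel. At weak coupling, and by continuation for all stable pencils,
\begin{equation}
\hat Z(P\oplus Q;\,P\oplus Q')=\hat Z(Q;Q'),\qquad\hat Z(Q;Q)=1 .
\label{cancel}
\end{equation}
Second, the critical value for $\cP_p$ is a function of $z$ plus a function of $w$. Hence
\begin{equation}
C(p)=\partial_z\partial_w\log\hat Z(\cP_p;\cP_{p'})\Big|_{p'=p}
=\big(\partial_z\partial_w\hat Z-\partial_z\hat Z\,\partial_w\hat Z\big)\Big|_{p'=p} .
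\label{continue}
\end{equation}
This is the continuation of (\ref{two}) announced in section 2. Third, for $\cP'=1$ we have ${\cal A}=1$. The one-loop term $-\frac12\log\det(1-\theta)$, formed with the kernel of $\cP$, is then half the planar variance of $\log\det\cP$. For $\cP=\cP_p$ its mixed part gives the known formula \cite{JNPZ,PLANAR}
\begin{equation}
C_0=-\partial_z\partial_w\log\det(1-L_p).
\label{planar}
\end{equation}

Following \cite{SJOSTRAND}, we call $\sum f_lh^l$ a {\it symbol} if the $f_l$ are holomorphic on a fixed neighborhood and $|f_l|\le K^{l+1}l!$ for some $K$. Products and derivatives of symbols are symbols, on a smaller neighborhood. So is $\sum h^lR_lf$, if $f$ is a symbol and the $R_l$ are operators of supremum norm at most $K^{l+1}l!$, because $l!\,m!\le(l+m)!$. By Cauchy's estimates this includes Gaussian averages, for which $R_l=\Delta^l/(2^ll!)$ evaluated at the origin. In particular $\hat Z$ and $C$ are symbols near any stable point.

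At the boundary one more series appears:
\[
\cE_\pm(a)=\sum_{k\ge0}(\mp h)^k\,\frac{(2k-1)!!}{a^{2k+1}} .
\]
Here $\cE_+$ is the expansion of $N\int_0^\infty e^{-N(av+v^2/2)}dv$ at $v=0$, and $\cE_-$ is its counterpart for ghosts.

\claim{Lemma 4}{Let $z_0$ be regular. There are symbols $\alpha,\beta,\beta',\gamma$ on a full neighborhood of $p_0$ such that, for $z,\bar w\notin\Lambda$,
\begin{equation}
C=\alpha+\beta\,\cE_+(a)+\beta'\,\cE_-(a)+\gamma\,\cE_+(a)\,\cE_-(a).
\label{structure}
\end{equation}}

{\it Proof.} By section 4 and the holomorphic Morse lemma with parameters, there are coordinates, holomorphic in $p$, in which the quark action is
\[
\cS_0(p)+\frac12\sum y_i^2+av+\frac12v^2,\qquad v=\xi\xi' .
\]
The same holds for the ghosts, with $a'=a(p')$. We include the Jacobians in ${\cal A}$ and average over the $y_i$ and their ghost partners. This leaves a symbol in the soft variables. Only monomials $(\xi\xi')^k$ contribute to the next integration, and their Gaussian moments are $k!/(Na)^k$. Up to a constant, this integration is therefore the expansion at $v=0$ of
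\[
[f]=N\int_0^\infty f(v)\,e^{-N(av+v^2/2)}\,dv .
\]

Integration by parts gives $[(v+a)^k]=a^{k-1}+(k-1)h\,[(v+a)^{k-2}]$ for $k\ge1$. For a holomorphic $f=\sum f_k(v+a)^k$ it follows that
\[
[f]=\sum_{l\ge0}h^l\Big(\sum_{k>2l}(k-1)(k-3)\cdots(k-2l+1)\,f_k\,a^{k-2l-1}+(2l-1)!!\,f_{2l}\;\cE_+(a)\Big).
\]
We have $|f_k|\le\delta^{-k}\sup|f|$ for a fixed $\delta>0$, and the product of $l$ factors is at most $k^l\le l!\,e^k$. For $|a|\le\delta/(2e)$, both coefficients at order $h^l$ are thus bounded by $K^{l+1}l!\sup|f|$. So $[\,\cdot\,]$ sends a symbol to a symbol plus a symbol times $\cE_+$. Repeating the step for the ghosts, with $h\to-h$, we obtain
\begin{equation}
\hat Z(\cP_p;\cP_{p'})=\hat\alpha+\hat\beta\,\cE_+(a)+\hat\beta'\,\cE_-(a')+\hat\gamma\,\cE_+(a)\,\cE_-(a'),
\label{ratio}
\end{equation}
with symbols defined near $(p_0,p_0)$.

Now set $z'=z$. By (\ref{cancel}), the left side becomes $\hat Z(\tilde P_w;\tilde P_{w'})$. Its coefficients are holomorphic across the boundary, because $1-\theta$ is invertible at $z_0$. Since $\partial_wa\ne0$, we can use $a$ and $a'$ as coordinates at fixed $z$. Then (\ref{ratio}) is a linear relation among $1$, $\cE_+(a)$, $\cE_-(a')$ and $\cE_+(a)\cE_-(a')$, whose coefficients are power series in $a,a',h$.

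Any such relation is trivial. Give $a$ and $a'$ weight $1$ and $h$ weight $2$, so that $\cE_\pm$ is homogeneous. The relation splits into homogeneous relations with polynomial coefficients, in which we may set $h=1$. The series $\cE_\pm$ in $1/a$ diverges, so it is not rational. Hence $1$ and $\cE_\pm$ are independent over $\mathbb C[a]$. Taking the tensor product, the four products are independent over $\mathbb C[a,a']$.

Thus $\hat\beta$, $\hat\beta'$ and $\hat\gamma$ vanish for $z'=z$, and likewise for $w'=w$. At $p'=p$ they vanish together with their first derivatives. No derivative in (\ref{continue}) can then fall on $\cE_\pm$. We get (\ref{structure}) with $\alpha=\partial_z\partial_w\hat\alpha-\partial_z\hat\alpha\,\partial_w\hat\alpha$ and $(\beta,\beta',\gamma)=\partial_z\partial_w(\hat\beta,\hat\beta',\hat\gamma)$, all evaluated at $p'=p$. $\Box$

{\it Proof of Theorem 1(b).} From $\partial_a\cE_\pm=\pm N(a\cE_\pm-1)$ we get $\partial_a(\cE_+\cE_-)=N(\cE_+-\cE_-)$. Integrating term by term,
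\[
\cE_+\cE_-=\sum_{g\ge0}c_g\,a^{-4g-2}\,h^{2g}.
\]
We take the coefficient of $h^{2g}$ in (\ref{structure}) and use
\[
(4g-1)!!\le c_g\le2\,(4g-1)!!,\qquad l!\,(4g-2l-1)!!\le(4g-1)!!\quad(0\le l\le2g).
\]
The contributions of $\gamma_l$, and of $\beta_l$ or $\beta_l'$, to $a^{4g+2}C_g/c_g$ are at most $2K(K|a|^2)^l$ and $K|a|(K|a|^2)^l$ in modulus. That of $\alpha$ is at most $K|a|^2(K|a|^2)^{2g}$. For $K|a|^2\le\frac12$ we conclude that
\begin{equation}
a^{4g+2}C_g/c_g=\gamma_0+O(|a|)\qquad\hbox{uniformly in }g .
\label{uniform}
\end{equation}
Each term with fixed $l\ge1$ tends to zero as $g\to\infty$. By dominated convergence, the left side of (\ref{uniform}) tends to $\gamma_0+\frac12a(\beta_0+\beta_0')$.

It remains to show that $\gamma_0\neq0$. This is where the divergence found in \cite{JNPZ} enters. The determinant in (\ref{planar}) is $a$ times a nonvanishing holomorphic function, so $a^2C_0=\partial_za\,\partial_wa+O(|a|)$. By (\ref{edge}), $\gamma_0(p_0)=\pi\nu(z_0)>0$. Dividing (\ref{uniform}) by its case $g=0$ and shrinking $\cU$ gives (b). $\Box$

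{\it Proof of Theorem 1(c).} Let $\Omega$ be the component. The functions $\frac1{2g}\log|C_g(z,w)/(2g)!|$ are plurisubharmonic on the connected set $z,\bar w\in\Omega$. They are locally bounded above, uniformly in $g$, because $C$ is locally a symbol. By (\ref{uniform}) their upper limit is finite on an open set. Such an upper limit agrees, off a pluripolar set, with a plurisubharmonic function that is not identically $-\infty$ \cite{BT}. It is therefore finite off a pluripolar set. A pluripolar set meets the totally real plane $w=\z$ in a set of measure zero. $\Box$

\sect{6}
{\it Proof of Theorem 2.} The condition $r<1$ holds exactly when $L(Y)<Y$ for some $Y>0$. By Lemma 1 and the Tarski--Seidenberg theorem, $\Lambda$ is semialgebraic, and so is $X$. After discarding finitely many points, $\partial\Lambda$ is therefore locally one analytic arc near which $P_z$ is irreducible, and this arc is contained in $X$ or disjoint from it \cite{BCR}. In the second case its points are regular.

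Suppose that the arc bounds an island, so that its other side is outside $\Lambda$, and that it lies in $X$. Let $\sigma(z)$ be the holomorphic function that equals $\z$ on the arc. The linear system $P_zD=D'\tilde P_{\sigma(z)}$ has a nonzero solution on the arc. Its maximal minors vanish identically, so it has one for all nearby $z$. By Schur's lemma, $\Lambda$ is locally invariant under $z\mapsto\overline{\sigma(z)}$. This map exchanges the two sides of the arc, a contradiction. The first claim follows.

At a point of an island off $X$, Lemma 2 gives a condensed or a marginal solution. In the first case Lemma 3 applies. In the second, $r\ge1$ nearby by Lemma 1, and (\ref{local}) shows that $F$ is real analytic.

If $X$ is finite, each island remains connected when $X$ is removed, so (\ref{density}) determines its density. All but finitely many points of $\partial\Lambda$ are then regular, and the set of regular points carries no mass.

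Finally, take two models with spectra $\Lambda_1,\Lambda_2$ and the same moments. Their $C_g$ agree on the unbounded component $\Omega$ of the complement of $\Lambda_1\cup\Lambda_2$. All but finitely many points of $\partial\Omega$ are regular for one of the models. At these points $C_0$ blows up, so they belong to both spectra. Since each $\mathbb C\setminus\Lambda_i$ is connected, it differs from $\Omega$ by a finite set. The islands therefore coincide, and (\ref{limits}) and (\ref{density}) give the same density on them. $\Box$

\vskip .15cm
The chiral model of \cite{STEPHANOV,JNPZ} is
\[
M=\begin{pmatrix}0&R+\mu\\R^\dagger-\mu&0\end{pmatrix},\qquad\mu>0,
\]
with $R$ complex Gaussian. For $N=1$ we have $\det P_z=z^2-(R+\mu)(\bar R-\mu)$. If $z\ne0$, this polynomial does not factor, and it is never proportional to its complex conjugate. Hence $X\subset\{0\}$, and both theorems apply for every $\mu>0$.

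The function $I$ is explicit here. The construction of section 4 respects conjugation by the Pauli matrix $\sigma_2$, which exchanges the two chiralities. So the two diagonal chiral blocks of the condensed solution are equal. After rescaling $U$ and $V$ oppositely, they have the form $\left(\begin{smallmatrix}m&\eta\\-\eta&\bar m\end{smallmatrix}\right)$. With $\zeta_\pm=z-m\pm i\mu$ and $\delta_\pm=|\zeta_\pm|^2+\eta^2$, Pastur's equation becomes
\[
\sum_\pm\frac1{\delta_\pm}=2,\qquad\sum_\pm\frac{\bar\zeta_\pm}{\delta_\pm}=2m .
\]
For $z=x+iy$ this gives Stephanov's solution: $1/\delta_\pm=1\mp y/\mu$, ${\rm Re}\,m=x/2$ and ${\rm Im}(z-m)=y/[2(\mu^2-y^2)]$. By (\ref{inside}), its free energy is $2\,{\rm Re}\,m^2-2\eta^2+\log\delta_+\delta_-$. Subtracting the holomorphic one, we find
\begin{equation}
I=x^2-2y^2+2\mu^2-2-\log\Big(1-\frac{y^2}{\mu^2}\Big)-\log\big|(z-{\bf G})^2+\mu^2\big|^2-2\,{\rm Re}\,{\bf G}^2,
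\label{chiral}
\end{equation}
where ${\bf G}$ is the stable root of the cubic ${\bf G}\,[(z-{\bf G})^2+\mu^2]=z-{\bf G}$ of \cite{JNPZ}. Near regular points, the large orders of the correlator of \cite{JNPZ} thus yield (\ref{chiral}). Its Laplacian gives the density of \cite{STEPHANOV},
\[
\nu=\frac1{2\pi}\Big(\frac{\mu^2+y^2}{(\mu^2-y^2)^2}-1\Big),
\]
here normalized to two.

Two further examples mark the limits of the theorems. Let $M$ have the $2\times2$ blocks $\sqrt{p_i}\,R_{ik}$, with independent complex Gaussian $R_{ik}$, $p_i>0$ and $p_1+p_2=1$. Then $G=1/z$ and $C_0=1/(zw-1)^2$ for all $p_i$, while (\ref{edge}) gives $\pi\nu=1/(p_1^2+p_2^2)$ on the unit circle. So the planar resolvent and correlator do not determine the density. Next, replacing any $M$ by $M\oplus M$ multiplies every $C_g$ by four and $\nu$ by two, which violates (\ref{limits}). So irreducibility cannot be dropped.

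\sect{7}
In an irreducible Gaussian model, the pole of the planar correlator at the edge of an island forces the whole $1/N$ expansion to diverge. Near a regular point the rate of divergence is set by the free energy of the condensed phase, although no condensate appears in any diagram. The expansion outside therefore determines the density on the inner side of the boundary, and on entire islands when the exceptional set is finite. This covers the chiral model at every nonzero chemical potential.

Our results concern the coefficients of the expansion, and we have not estimated its remainder at finite $N$. Far from the boundary we have proved factorial growth almost everywhere without identifying its rate. Non-Gaussian gluon actions, including that of lattice QCD, are not covered.

\begin{thebibliography}{99}

\bibitem{LATTICE} I.~Barbour {\it et al.}, Nucl. Phys. B {\bf 275}, 296 (1986); A.~Gocksch, Phys. Rev. D {\bf 37}, 1014 (1988).

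\bibitem{STEPHANOV} M.~A.~Stephanov, Phys. Rev. Lett. {\bf 76}, 4472 (1996).

\bibitem{JNPZ} R.~A.~Janik, M.~A.~Nowak, G.~Papp and I.~Zahed, {\it Macroscopic universality: why QCD in matter is subtle}, Phys. Rev. Lett. {\bf 77}, 4876 (1996).

\bibitem{MACRO} J.~Ambj{\o}rn, J.~Jurkiewicz and Yu.~M.~Makeenko, Phys. Lett. B {\bf 251}, 517 (1990); E.~Br\'ezin and A.~Zee, Nucl. Phys. B {\bf 402}, 613 (1993).

\bibitem{PLANAR} R.~A.~Janik, M.~A.~Nowak, G.~Papp and I.~Zahed, arXiv:cond-mat/9612240; M.~Diaz, J.~Mingo and S.~Belinschi, arXiv:1711.07140.

\bibitem{DYSON} J.~Alt, L.~Erd\H{o}s, T.~Kr\"uger and Yu.~Nemish, arXiv:1706.08343; J.~Alt and T.~Kr\"uger, arXiv:2005.13533 and arXiv:2404.17573.

\bibitem{CKMYZ} B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan and P.~Zhong, {\it Brown measures and spectral convergence for arbitrary GUE polynomials}, arXiv:2611.12785.

\bibitem{PARRAUD} F.~Parraud, Commun. Math. Phys. {\bf 399}, 249 (2023).

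\bibitem{BW} C.~M.~Bender and T.~T.~Wu, Phys. Rev. D {\bf 7}, 1620 (1973).

\bibitem{MSW} M.~Mari\~no, R.~Schiappa and M.~Weiss, arXiv:0711.1954.

\bibitem{EGGGL} B.~Eynard, E.~Garcia-Failde, A.~Giacchetto, P.~Gregori and D.~Lewa\'nski, {\it Resurgent large genus asymptotics of intersection numbers}, arXiv:2309.03143.

\bibitem{BMN} C.~Kristjansen, J.~Plefka, G.~W.~Semenoff and M.~Staudacher, Nucl. Phys. B {\bf 643}, 3 (2002); N.~R.~Constable {\it et al.}, JHEP {\bf 07}, 017 (2002).

\bibitem{FK} A.~Miyagawa, arXiv:2603.19528; T.~Mai and R.~Speicher, arXiv:2406.15922; V.~Kargin, arXiv:2610.15180.

\bibitem{HKV} J.~W.~Helton, I.~Klep and J.~Vol\v{c}i\v{c}, Adv. Math. {\bf 331}, 589 (2018); J.~W.~Helton, I.~Klep, S.~McCullough and J.~Vol\v{c}i\v{c}, Found. Comput. Math. {\bf 21}, 575 (2021).

\bibitem{VOLCIC} J.~Vol\v{c}i\v{c}, {\it Free Bertini's theorem and applications}, Proc. Amer. Math. Soc. {\bf 148}, 3661 (2020).

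\bibitem{BROWN} L.~G.~Brown, in {\it Geometric Methods in Operator Algebras}, Pitman Res. Notes Math. {\bf 123}, 1 (1986).

\bibitem{RANSFORD} T.~Ransford, {\it Potential Theory in the Complex Plane} (Cambridge, 1995), section 3.8.

\bibitem{GURVITS} L.~Gurvits, J. Comput. Syst. Sci. {\bf 69}, 448 (2004).

\bibitem{EHK} D.~E.~Evans and R.~H{\o}egh-Krohn, J. London Math. Soc. {\bf 17}, 345 (1978).

\bibitem{BLEISTEIN} N.~Bleistein, Comm. Pure Appl. Math. {\bf 19}, 353 (1966).

\bibitem{SUSY} K.~B.~Efetov, Adv. Phys. {\bf 32}, 53 (1983); J.~J.~M.~Verbaarschot, H.~A.~Weidenm\"uller and M.~R.~Zirnbauer, Phys. Rep. {\bf 129}, 367 (1985).

\bibitem{SJOSTRAND} J.~Sj\"ostrand, {\it Singularit\'es analytiques microlocales}, Ast\'erisque {\bf 95} (1982).

\bibitem{BT} E.~Bedford and B.~A.~Taylor, Acta Math. {\bf 149}, 1 (1982); M.~Klimek, {\it Pluripotential Theory} (Oxford, 1991).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, {\it Real Algebraic Geometry} (Springer, 1998).

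\end{thebibliography}

\end{document}
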